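# Efficient estimation of relative risk and its logarithm from matched pairs with arbitrary baseline risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential estimators are given for the relative risk and its logarithm when observations come in pairs whose baseline risk and internal dependence may change arbitrarily. Only the relative risk is assumed constant. The estimators are exactly unbiased and meet a prescribed mean-square error $A$, which is relative in the non-logarithmic case. They rest on a parity rule that converts the pairs into independent Bernoulli variables whose odds equal the relative risk. For independent observations with probabilities up to $1/2$, no equally robust rule produces its output faster. For independent and identically distributed pairs, the best efficiency that can be guaranteed, with respect to the Cramér–Rao bound, falls short of $1$ by a quantity of exact order $A\log(1/A)$.

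## 1 Introduction

Consider a study in which a dichotomous attribute is recorded on successive pairs of subjects, one from each of two populations. The ratio $\theta$ between the probabilities that the two subjects have the attribute is the *relative risk* (RR), and $\log\theta$ is the *log relative risk* (LRR). Mendo [10, 11] has constructed unbiased sequential estimators of these parameters with *guaranteed accuracy*: the relative mean-square error (MSE) for RR, or the MSE for LRR, never exceeds a target $A$. Both works assume independent observations with two fixed probabilities.

Subjects are usually paired, however, because risk is not homogeneous. The members of a pair share a household, a clinic or a date. The baseline risk then varies from pair to pair, the two outcomes are dependent, and in an epidemic past outcomes affect future risks. This paper asks whether unbiased estimation with guaranteed accuracy remains possible *when nothing except the RR is constant*, and how many pairs it requires.

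For a constant odds ratio, such variation can be removed by keeping only the discordant pairs, provided that the members of each pair are conditionally independent. This goes back to Wald [13, chapter 6], and it is the transformation used for the odds ratio in [11]. The RR transformation in [11] has no such property. It reads one population at a time, chosen at random, until a success appears, and it stores the unused member of each pair for later. Suppose that $\theta=2$, that the first pair has probabilities $(1,1/2)$ and that the others have $(2\epsilon,\epsilon)$. As $\epsilon\to0$, the first success read comes from the second population with probability tending to $1/4$, whereas the method needs $1/3$. Discarding the unused members gives the two-coin algorithm [3], which is exact but wastes half of the data. The Mantel–Haenszel estimator of a common RR uses all the data, but its guarantees are asymptotic [4].

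The contribution of this paper has three parts.

- A transformation is given that is exact for arbitrary baseline risks and dependence. For independent rare events it needs about half as many pairs as the two-coin algorithm, and it is proved to be optimal.
- Unbiased estimators with guaranteed accuracy are constructed in the same generality. When the pairs happen to be independent and identically distributed, the average sample size of one of them exceeds the Cramér–Rao value, which is of order $1/A$, by only $O(\log(1/A))$ pairs. The attribute need not be rare.
- This logarithmic excess is shown to be unavoidable.

The main limitation is that the constant multiplying the logarithm is not determined, and the value provided by the proof is large. A simpler estimator, with an explicit efficiency bound, is given for use with rare events.

The following notation will be used. Pair $t$ is $(X_{1,t},X_{2,t})$, with values written $00$, $10$, $01$, $11$. The variable $X_{0,t}=|X_{1,t}-X_{2,t}|$ indicates that the pair is *discordant*, and $\mathcal F_t$ is the $\sigma$-field generated by the first $t$ pairs. For $\theta\in(0,\infty)$, let $\mathcal M_\theta$ be the set of all laws of the sequence of pairs such that, with probability $1$,
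$$
\Pr[X_{1,t}=1\mid\mathcal F_{t-1}]=\theta\Pr[X_{2,t}=1\mid\mathcal F_{t-1}]\ \text{ for all } t,\qquad \sum_t X_{0,t}=\infty. \tag{1}
$$
The first condition holds, in particular, if it holds given unobserved covariates as well. Let $Z_t=X_{1,t}-\theta X_{2,t}$. Checking the four values of a pair gives $Z_t^2=\theta X_{0,t}+(1-\theta)Z_t$, and thus
$$
\mathrm E[Z_t\mid\mathcal F_{t-1}]=0,\qquad \mathrm E[Z_t^2\mid\mathcal F_{t-1}]=\theta\,\mathrm E[X_{0,t}\mid\mathcal F_{t-1}]. \tag{2}
$$

A law in $\mathcal M_\theta$ is called *stationary* if the pairs are independent and identically distributed. Its cell probabilities are denoted by $P_{00},P_{10},P_{01},P_{11}$, and
$$
p_i=\mathrm E[X_{i,t}]\quad (i=0,1,2),\qquad \ell=\frac{p_0}{p_1p_2},\qquad \kappa=\frac{2P_{11}}{p_1+p_2}=1-\frac{p_0}{p_1+p_2}.
$$
The *concordance* $\kappa$ is the proportion of successes whose partner is also a success. The *independent case* is the stationary case in which the two members are independent. Then $\ell=1/p_1+1/p_2-2$ and $\kappa\le\sqrt{p_1p_2}$. The notation $u\asymp v$ means that $u/v$ lies between two positive constants.

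Section 2 presents the estimators and their accuracy. Section 3 gives upper and lower bounds on the number of pairs, and Section 4 expresses them in terms of efficiency. Section 5 concludes. All proofs are in Appendix A.

## 2 Estimation procedure

Let $\zeta=\theta$, $\alpha=1$ for RR, and $\zeta=\log\theta$, $\alpha=0$ for LRR. An estimator $\hat\zeta$ reads a random number $U$ of pairs, and may use auxiliary randomness independent of the data. It will be called *robust with accuracy $A$* if, for every $\theta$ and every law in $\mathcal M_\theta$,
$$
\Pr[U<\infty]=1,\qquad \mathrm E[\hat\zeta]=\zeta,\qquad \operatorname{Var}[\hat\zeta]\le A\theta^{2\alpha}.
$$

### 2.1 Probability transformation

The first step is to generate Bernoulli variables with parameter $p=\theta/(1+\theta)$.

**Algorithm 1** (Parity transformation).

**Inputs**: As many pairs as needed.

1. Take pairs until one is discordant. Let $X_1$ be its first member.
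2. If an even number of the pairs taken were $11$, set $Y=X_1$. Otherwise set $Y=1-X_1$.

**Output**: $Y$.

The algorithm keeps one bit of memory and uses no auxiliary randomness. In the degenerate stationary case $p_2=1$ it reduces to the parity construction of Flajolet, Pelletier and Soria [2].

**Proposition 1.** *Under any law in $\mathcal M_\theta$, consecutive runs of Algorithm 1 started after a finite stopping time terminate with probability $1$. Their outputs are independent Bernoulli variables with parameter $p$, and are independent of the pairs observed up to that time.*

Every exact binomial test or confidence interval therefore applies to $\theta$ in model (1). So do the odds estimators of [9], as follows. Let $H_k=1+1/2+\cdots+1/k$, and let $\mu=1$ for RR and $\mu=5/4$ for LRR.

**Algorithm 2** (Estimation by inverse binomial sampling).

**Inputs**: Target $A$. As many pairs as needed.

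1. Set $r=\lceil 1/A+\mu\rceil$.
2. Run Algorithm 1 until $r+\alpha$ outputs are $1$. Let $V'$ be the number of runs.
3. Run it again until $r-\alpha$ further outputs are $0$. Let $V''$ be the number of these runs.

**Output**: $\hat\zeta=rV''/((r-1)(V'-1))$ for RR, or $\hat\zeta=H_{V''-1}-H_{V'-1}$ for LRR.

### 2.2 Estimation with adaptive weights

Algorithm 2 loses information when pairs $11$ are frequent. The next estimator uses Algorithm 1 only for a small final correction. Most pairs enter through weights that are fixed before each pair is seen. Weights of this kind are known from fixed-precision estimation [8] and from adaptive trials [1, 5]. Here they have to exhaust a total weight and a variance budget at nearly the same time, whatever the sequence of baseline risks.

Let $\nu$ be the unit mass at $s=0$ for RR, and Lebesgue measure on $[0,1]$ for LRR. Then
$$
\zeta=\alpha+\int f\,d\nu,\qquad f(s)=\frac{\theta-1}{1-s+s\theta}.
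$$
The estimator maintains a number $y$, initially $\alpha$, and a function $w(s)$, initially $1$. The part of $\zeta$ still to be estimated is $\int wf\,d\nu$. To *take a pair with weight $g(s)$* means to observe the next pair $(X_1,X_2)$ and update
$$
y\leftarrow y+(X_1-X_2)\int g\,d\nu,\qquad w(s)\leftarrow w(s)-g(s)X(s), \tag{3}
$$
where $X(s)=sX_1+(1-s)X_2$. For RR only $s=0$ matters, so $w$ and $g$ are just numbers. The running totals of $X_{i,t}$ are denoted by $S_i$, and $S_*=\min\{S_0,S_1,S_2\}$.

The final correction uses *ratio variables*, which are based on Huber's gamma randomization [6]. To obtain one of order $k$, run Algorithm 1 until $k$ outputs are $1$, and then until $k$ further outputs are $0$. Let $V'$ and $V''$ be the two numbers of runs. Draw independent unit-scale gamma variables $G'$, $G''$ with shapes $V'$, $V''$, and set $C=G''/G'$. From a ratio variable, a *correction* is computed as
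$$
D=\begin{cases}
w(0)\,(2C/3-1) & \text{for RR, with } k=3,\\[2mm]
\displaystyle\int_\xi^1\frac{w(s)}s\,ds-\int_0^\xi\frac{w(s)}{1-s}\,ds,\quad \xi=\frac1{1+C}, & \text{for LRR, with } k=1.
\end{cases}
$$
The number of corrections depends on the remaining variance budget $B$, through the functions
$$
J(\vartheta)=\int\frac{\vartheta\,w(s)^2}{(1-s+s\vartheta)^2}\,\nu(ds),\qquad R(\vartheta)=\frac{J(\vartheta)}{B+A^2\vartheta^\alpha}.
$$

**Algorithm 3** (Estimation with adaptive weights).

**Inputs**: Target $A\le1/4$. As many pairs as needed.

Let $a=A-A^2$ and $m=\lceil\log(1/A)\rceil$. The quantities $g$, $c$, $\hat x$ and $n$ below are recomputed before each pair is taken.

1. Take pairs with weight $0$ until $S_*=m$.
2. For LRR, set $B=a$. For RR, let $S'$ be the increase in $S_1$ since the end of step 1, set $W=0$, and define
$$
g=\frac{aS'}{S_0+1},\qquad c=\frac{a(2S'+1)}{S_0}.
$$
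While $W+c\le1$ and $S_*<A^{-3}$, take a pair with weight $g$ and add $cX_2$ to $W$. Then set $B=a^2S'^2/S_0$.
3. If $B=0$, go to step 4. Otherwise define
$$
\hat x(s)=\frac{sS_1+(1-s)S_2}{S_0},\qquad n=\frac1B\int\frac{w^2}{\hat x^2}\,d\nu .
$$
While $nS_*/S_0\ge m$ and $S_*<A^{-3}$, take a pair with weight $g=w/(n\hat x)$ and multiply $B$ by $1-X_0/n$.
4. Obtain a ratio variable $\tilde\theta$ of order $3$, and set $N=\lceil48R(\tilde\theta)\rceil$. Compute corrections $D_1,\ldots,D_N$ from new ratio variables.

**Output**: $\hat\zeta=y+(D_1+\cdots+D_N)/N$.

In step 3, $n$ predicts the number of discordant pairs after which both $w$ and $B$ will be exhausted. Step 2 is longer for RR because the appropriate total budget, $a\theta$, is unknown and has to be replaced by a random amount whose mean is not larger.

**Theorem 1.** *For both RR and LRR, Algorithms 2 and 3 are robust with accuracy $A$.*

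## 3 Average number of input pairs

Robustness is required throughout model (1). Cost will be evaluated under stationary laws, where it can be compared with that of methods which assume stationarity.

### 3.1 For the probability transformation

The number of pairs used by one run of Algorithm 1 is geometric, with mean $1/p_0=1/((1-\kappa)(p_1+p_2))$. The two-coin algorithm uses $2/(p_1+p_2)$ pairs on average.

**Theorem 2.** *Consider a possibly randomized procedure that, for every $\theta$ and every law in $\mathcal M_\theta$, reads a finite number $T$ of pairs and outputs a Bernoulli variable with parameter $p$. Then, under every stationary law,*
$$
\Pr[T>t]\ge\left(P_{00}+\min\{P_{10},P_{01},P_{11}\}\right)^t,\qquad t=1,2,\ldots \tag{4}
$$
*Algorithm 1 attains equality for all $t$ whenever $P_{11}\le\min\{P_{10},P_{01}\}$. In the independent case this condition is $p_1,p_2\le1/2$.*

In that range Algorithm 1 thus minimizes every moment and every quantile of $T$. Some restriction is necessary, because the two-coin algorithm is faster for $\kappa>1/2$.

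### 3.2 For the estimators

The Cramér–Rao bound for the four-cell distribution of a pair shows that $\ell/A$ pairs are needed for accuracy $A$. For its sequential form see Wolfowitz [14].

**Theorem 3.** *For RR or LRR, and under any stationary law, Algorithm 2 satisfies*
$$
\mathrm E[U]=\frac1{p_0}\left(\frac{r+\alpha}p+\frac{r-\alpha}{1-p}\right)\le\frac{(r+\alpha)\,\ell}{(1-\kappa)^2}. \tag{5}
$$
*For each $\kappa_0<1$ there is a constant $K$, depending only on $\kappa_0$, such that Algorithm 3 satisfies*
$$
\mathrm E[U]\le\ell\left(\frac1A+K\log\frac1A\right) \tag{6}
$$
*for all $A\le1/4$ and all stationary laws with $\kappa\le\kappa_0$.*

Algorithm 3 does not use $\kappa_0$, and Eq. (6) is uniform in $\theta$ and in the rarity of the attribute. The next result shows that the logarithmic term cannot be removed, even if cost is only measured in the independent case.

**Theorem 4.** *Fix $\theta$ and $0<b_0<b_1<\min\{1,1/\theta\}$. Let $\mathrm E_b$ and $\ell(b)$ refer to the independent case with $p_1=\theta b$, $p_2=b$. There are $K',A_0>0$ such that every RR or LRR estimator that is robust with accuracy $A\le A_0$ satisfies*
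$$
\int_{b_0}^{b_1}\left(\mathrm E_b[U]-\frac{\ell(b)}A\right)db\ \ge\ K'\log\frac1A. \tag{7}
$$

The reason is that robustness forces the estimation error, averaged over the auxiliary randomness, to be a weighted sum of the $Z_t$ in which each weight depends only on earlier pairs. The best weight depends on the baseline risk. Having to learn it costs on the order of $1/t$ at pair $t$, as in Rissanen's bound for sequential prediction [12].

## 4 Estimation efficiency

Under a stationary law, define the *efficiency* and the *guaranteed efficiency* of a robust estimator as
$$
\eta=\frac{\ell\,\theta^{2\alpha}}{\mathrm E[U]\operatorname{Var}[\hat\zeta]},\qquad \eta_A=\frac{\ell}{A\,\mathrm E[U]}\le\eta .
$$
In the independent case $\eta$ coincides with the efficiency used in [11]. For fixed $\kappa_0\in(0,1)$, let
$$
\eta^*(A)=\sup\ \inf\ \eta_A,
$$
where the supremum is over estimators that are robust with accuracy $A$, and the infimum is over stationary laws with $\kappa\le\kappa_0$.

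**Theorem 5.** *For RR or LRR, Algorithm 2 has*
$$
\eta>(1-\kappa)^2\,\frac{r-\mu}{r+\alpha}. \tag{8}
$$
*For $\kappa\le\kappa_0$, Algorithm 3 has $\eta\ge\eta_A\ge1/(1+KA\log(1/A))$. This rate is optimal:*
$$
1-\eta^*(A)\asymp A\log(1/A)\qquad\text{as } A\to0. \tag{9}
$$

As an example, take $A=0.04$ in the independent case with $\sqrt{p_1p_2}\le0.01$. Eq. (8) gives efficiencies above $90.7\%$ for RR and $93.4\%$ for LRR. The corresponding guarantees in [11], for estimators that assume independence and fixed probabilities, are $91.5\%$ and $93.5\%$. For rare events robustness thus costs very little at ordinary accuracy levels. For common events or dependent members the factor $(1-\kappa)^2$ is significant, and Algorithm 3 removes it as $A\to0$.

## 5 Conclusions

RR and LRR can be estimated from matched pairs without bias and with guaranteed accuracy, assuming only that the RR is constant and that discordant pairs keep occurring. The parity transformation eliminates the baseline risks and the dependence exactly. In the independent case with probabilities up to $1/2$, it is the fastest transformation that does so. To first order, robust estimation needs no more pairs than estimation under stationarity, and the smallest possible excess over the Cramér–Rao sample size has order $\log(1/A)$. The optimal constant in this term remains open.

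## Appendix A Proofs

### A.1 Proof of Proposition 1

A run terminates by the second condition in Eq. (1). While it is in progress, let $M_t=p$ or $M_t=1-p$ according to whether the number of pairs $11$ taken so far is even or odd. Once it has ended, let $M_t=Y$.

With even parity, the pairs $00$, $10$, $01$, $11$ change $M_t$ by $0$, $1-p$, $-p$, $1-2p$ respectively. In all four cases the change is
$$
(1-p)X_{1,t}-pX_{2,t}=(1-p)Z_t .
$$
With odd parity the changes have the opposite sign. By Eq. (2), $M_t$ is a bounded martingale, and it starts at $p$. Hence $Y=1$ has probability $p$ conditioned on everything observed before the run. Applying this to successive runs gives the result. ∎

### A.2 Proof of Theorem 1

For independent Bernoulli inputs with parameter $p$ and $r\ge2$, the two output formulas of Algorithm 2 are unbiased for $p/(1-p)=\theta$ and for its logarithm, and
$$
\operatorname{Var}[\hat\zeta]<\theta^{2\alpha}/(r-\mu). \tag{10}
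$$
This is [9, theorems 1 and 3], as restated in [11, theorem 1]. Together with Proposition 1, it proves the claim for Algorithm 2. The rest of the proof concerns Algorithm 3.

*Termination.* Since $S_0\to\infty$ and $S_1+S_2\ge S_0$, at least one of $S_1$, $S_2$ diverges. By Eq. (1) and the conditional Borel–Cantelli lemma, both do. Thus $S_*\to\infty$, and steps 1–3 end. Step 4 ends by Proposition 1.

In step 2, $g\le c/2$, so $w\ge1-W/2\ge1/2$. In step 3, $n\ge m\ge2$ and $n\hat x\ge m$. Therefore $0<w\le1$ throughout, and a positive $B$ remains positive.

*Steps 1–3.* Let $M=y+\int wf\,d\nu$, which starts at $\zeta$. Direct calculation gives
$$
X_1-X_2-f(s)X(s)=\frac{Z}{1-s+s\theta},\qquad \int\frac{\theta\,\nu(ds)}{(1-s+s\theta)^2}=\theta^\alpha. \tag{11}
$$
The update (3) therefore adds $\beta Z$ to $M$, where $\beta=\int g(s)(1-s+s\theta)^{-1}\nu(ds)$ is determined by the earlier pairs. By the Cauchy–Schwarz inequality, $\theta\beta^2\le\theta^\alpha\int g^2d\nu$.

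Let $Q$ be the sum of $X_0\int g^2d\nu$ over the pairs taken so far. It will be shown that, at the end of step 3,
$$
\mathrm E[Q+B]\le a\theta^\alpha. \tag{12}
$$
In step 3, $\int g^2d\nu=B/n$, so $Q+B$ is constant. This proves Eq. (12) for LRR. For RR, regard $B=a^2S'^2/S_0$ as defined throughout step 2, with initial value $0$. Since
$$
g^2\le a^2S'^2\left(\frac1{S_0}-\frac1{S_0+1}\right),
$$
each pair in that step increases $Q+B$ by at most $a^2(2S'+1)X_1/S_0=acX_1$. Summing over step 2 and using Eq. (1),
$$
\mathrm E[Q+B]\le a\,\mathrm E\Big[\sum cX_1\Big]=a\theta\,\mathrm E\Big[\sum cX_2\Big]=a\theta\,\mathrm E[W]\le a\theta .
$$
By Eqs. (2) and (12), $M$ is a martingale bounded in $L^2$. At the end of step 3 it satisfies
$$
\mathrm E[M]=\zeta,\qquad \operatorname{Var}[M]\le\theta^\alpha\,\mathrm E[Q]. \tag{13}
$$

*Step 4.* Condition on steps 1–3. A geometric sum, with parameter $p$, of unit exponential variables is exponential with rate $p$. By Proposition 1, $pG'$ and $(1-p)G''$ are thus independent gamma variables of shape $k$. Consequently the ratio variables are independent, and each has the form $C=\theta F_k$, where $F_k$ is a ratio of two such gamma variables. In particular,
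$$
\mathrm E[F_3]=\mathrm E[1/F_3]=3/2,\qquad \mathrm E[F_3^2]=6,\qquad \Pr[F_1>u]=1/(1+u).
$$
The corrections satisfy
$$
\mathrm E[D]=\int wf\,d\nu,\qquad \operatorname{Var}[D]\le16\,\theta^\alpha J(\theta). \tag{14}
$$
For RR this follows from the moments above, with $\operatorname{Var}[D]=(5/3)\theta J(\theta)$.

For LRR, $\Pr[\xi<s]=s\theta/(1-s+s\theta)$, and Fubini's theorem gives the mean. To bound the variance, write $D=\psi(\log F_1)$, and note that the derivative of $\psi$ is $w(\xi)$. For $u>0$, the tail $\Pr[\log F_1>u]$ is at most twice the density $q(u)$ of $\log F_1$. Integration by parts gives
$$
\int_0^\infty(\psi-\psi(0))^2q\le4\int_0^\infty|\psi-\psi(0)|\,|\psi'|\,q ,
$$
and the same holds on $(-\infty,0)$. By the Cauchy–Schwarz inequality, $\operatorname{Var}[D]\le16\,\mathrm E[w(\xi)^2]=16J(\theta)$, because $\xi$ has density $\theta/(1-s+s\theta)^2$.

For both parameters, the derivative of $\log R(\vartheta)$ with respect to $\log\vartheta$ lies in $[-1,1]$. Thus $R(\tilde\theta)/R(\theta)$ and its reciprocal are at most $F_3+1/F_3$, where $F_3=\tilde\theta/\theta$, and
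$$
\mathrm E[1/N]\le\frac1{16R(\theta)},\qquad \mathrm E[N]\le1+144R(\theta). \tag{15}
$$
By Eqs. (14) and (15), $\hat\zeta$ has conditional mean $M$ and conditional variance at most $\theta^\alpha(B+A^2\theta^\alpha)$. Eqs. (12) and (13) now give $\mathrm E[\hat\zeta]=\zeta$ and
$$
\operatorname{Var}[\hat\zeta]\le\theta^\alpha\,\mathrm E[Q+B]+A^2\theta^{2\alpha}\le A\theta^{2\alpha}.\qquad ∎
$$

### A.3 Proof of Theorem 2

Fix $t$ and $\theta$. For $0<b<\min\{1,1/\theta\}$, let $P^b$ be the distribution of a pair of independent members with probabilities $\theta b$ and $b$. Let $v_\theta(\mathbf x)$ be the probability of output $1$ when the first $t$ pairs equal $\mathbf x$ and the later ones are drawn independently from one fixed $P^b$.

If the first $t$ pairs are independent with distributions $P^{b_1},\ldots,P^{b_t}$, the resulting law is in $\mathcal M_\theta$. Hence
$$
\int(v_\theta-p)\,d(\lambda_1\times\cdots\times\lambda_t)=0 \tag{16}
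$$
whenever each $\lambda_j$ is of the form $P^{b_j}$. By multilinearity, Eq. (16) holds for all signed measures $\lambda_j$ in the linear span of the $P^b$.

Let $\delta$ denote unit masses. The measure $P^b$ is a quadratic polynomial in $b$, with constant coefficient $\delta_{00}$ and leading coefficient $\theta(\delta_{00}-\delta_{10}-\delta_{01}+\delta_{11})$. Consider any stationary law, and let $d=\min\{P_{10},P_{01},P_{11}\}$. The signed measure
$$
\lambda=P_{00}\,\delta_{00}+d\,(\delta_{10}+\delta_{01}-\delta_{11})
$$
then lies in the span *for every* $\theta$. Its total mass is $P_{00}+d$, and $|\lambda|\le P$ in each cell.

Take two values $\theta,\theta'$, with corresponding $p,p'$. The functions $v_\theta$ and $v_{\theta'}$ differ only through runs that read more than $t$ pairs, so $|v_\theta(\mathbf x)-v_{\theta'}(\mathbf x)|\le\Pr[T>t\mid\mathbf x]$. By Eq. (16),
$$
(p-p')(P_{00}+d)^t=\int(v_\theta-v_{\theta'})\,d(\lambda\times\cdots\times\lambda)\le\Pr[T>t],
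$$
where the last probability refers to the stationary law. Letting $p\to1$ and $p'\to0$ proves Eq. (4). Algorithm 1 has $\Pr[T>t]=(P_{00}+P_{11})^t$, which gives the remaining statements. ∎

### A.4 Proof of Theorem 3

Eq. (5) follows from Wald's identity and the relation $1/(p_0\,p(1-p))=\ell/(1-\kappa)^2$. In the same way, a ratio variable of order $k$ uses $k\ell/(1-\kappa)^2$ pairs on average. The rest of the proof concerns Algorithm 3. All implied constants depend only on $\kappa_0$.

*Reductions.* Pairs $00$ do not change the state of the algorithm. Removing them multiplies both $\mathrm E[U]$ and $\ell$ by $1-P_{00}$, and preserves $\kappa$. It can thus be assumed that $P_{00}=0$. Then $p_1+p_2\ge1$, and
$$
p_0\asymp1,\qquad \ell\asymp1/p_*,\qquad p_*=\min\{p_0,p_1,p_2\}.
$$
Let $T_1,T_2,T_3$ be the times at which steps 1, 2 and 3 end. Let $\bar T\ge T_3$ be the first time at which $S_*\ge A^{-3}$. Negative binomial moments give $\mathrm E[T_1]=O(\ell m)$ and $\mathrm E[\bar T^2]=O(\ell^2A^{-6})$. From Eqs. (11) and (15), and $w\le1$,
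$$
\mathrm E[U]=\mathrm E[T_3]+O\big(\ell\,(1+\mathrm E[R(\theta)])\big),\qquad R(\theta)\le A^{-2}. \tag{17}
$$
This proves Eq. (6) when $A$ is bounded away from $0$. In the following, $A$ is assumed small enough in terms of $\kappa_0$.

*Regular times.* Call a time $t\ge T_1$ *regular* if
$$
\left|\log\frac{S_i}{tp_i}\right|\le31\sqrt{\frac m{\min\{S_i,1/A\}}},\qquad i=0,1,2.
$$
Let $\sigma$ be the first time $t\ge T_1$ that is not regular, with $\sigma=\infty$ if there is none.

Fix $i$, and let $t_j$ be the time at which $S_i$ reaches $j$. By [7, theorems 2.1 and 3.1], $\exp(-j(u-1-\log u))$ bounds $\Pr[p_it_j/j\ge u]$ for $u\ge1$, and $\Pr[p_it_j/j\le u]$ for $u\le1$. Hence
$$
\Pr\big[|\log(p_it_j/j)|>d\big]\le2\exp(-j\min\{d,d^2\}/3).
$$
For $j\ge m$ and $d=30\sqrt{m/\min\{j,1/A\}}$, the right-hand side is at most $2\exp(-10m\max\{1,Aj\})$. The sum of these bounds over $j\ge m$ is $O(A^9)$. Moreover, $S_i=j$ implies $t_j\le t<t_{j+1}$, and $\log((j+1)/j)\le1/j$. It follows that
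$$
\Pr[\sigma<\infty]=O(A^9). \tag{18}
$$
At a regular time, $S_i\asymp tp_i$ and $S_*\asymp t/\ell$. Since $S_*\ge m$, this gives $m\ell/t=O(1)$ and
$$
S_i=tp_i\,(1+O(\gamma_t)),\qquad \gamma_t=\sqrt{m\ell/t}+\sqrt{mA}=O(1). \tag{19}
$$
If $T_1$ is regular, then $T_1\asymp m\ell$.

*Step 2.* Define $\tau=\ell J(\theta)/B$, which measures the number of pairs still needed. Let $\mathcal G$ be the event $\sigma>T_2$. It will be shown that $\tau_{T_2}=O(\ell/A)$ on $\mathcal G$, and that
$$
\mathrm E[T_2\wedge\sigma]+\mathrm E[\tau_{T_2};\mathcal G]\le\ell/a+O(\ell m). \tag{20}
$$
For LRR this is immediate, because $T_2=T_1$ and $\tau_{T_2}=\ell/a$.

For RR, consider $T_1\le t\le T_2$ with $t<\sigma$. The value of $S_i$ at time $T_1$ lies between $1$ and $O(m\ell p_i)$, and $m\ell/t=O(\gamma_t)$. By Eq. (19),
$$
S'=tp_1(1+O(\gamma_t)),\qquad c=\frac{2ap_1}{p_0}(1+O(\gamma_t))=O(A).
$$
At time $t$, $W$ is a sum of $tp_2(1+O(\gamma_t))$ earlier values of $c$. The value added when $S_2$ passes from $j$ to $j+1$ is computed at a regular time of order $j/p_2$. The relative errors of these values therefore add up to
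$$
O\Big(\sum_{1\le j<S_2}\big(\sqrt{m\ell p_2/j}+\sqrt{mA}\big)\Big)=O(tp_2\gamma_t).
$$
Consequently,
$$
W=\frac{2at}\ell\,(1+O(\gamma_t)). \tag{21}
$$
Since $W\le1$, Eq. (21) forces $t<\ell/A$ for small $A$.

On $\mathcal G$, therefore, $S_*=O(1/A)$ at time $T_2$, so step 2 ends because $W+c>1$. Thus $W=1-O(A)$ at that time. Eq. (21) then gives first $T_2\asymp\ell/A$, and next $2aT_2/\ell=1+O(\sqrt{mA})$. At time $T_2$, define
$$
z=\frac B{a\theta}=\frac{aS'^2}{\theta S_0}=\frac12+O(\sqrt{mA}).
$$
During step 2, on $\mathcal G$,
$$
0\le \frac c2-g=\frac a{2S_0}+\frac{aS'}{S_0(S_0+1)}=O(A/t).
$$
Summing over $T_1\le t<T_2$ yields $w=1-W/2+O(mA)=1/2+O(mA)$. Hence, on $\mathcal G$,
$$
\tau_{T_2}=\frac\ell a\,\frac{w^2}z=\frac\ell a\left(2w-z+\frac{(w-z)^2}z\right)=\frac\ell a\,\big(1-z+O(mA)\big). \tag{22}
$$

To bound the mean of $z$ from below, let $u=p_1/p_0$, and let $z^*=(a/\theta)(2uS'-u^2S_0)$, evaluated at time $T_2\wedge\sigma$. On $\mathcal G$, $z\ge z^*$. At time $T_2\wedge\sigma$, either $S'=0$, or the preceding time is regular and less than $\ell/A$. Thus $S'\le1+O(p_1\ell/A)$, and $z^*$ is always bounded above by a constant. By Wald's identity and Eq. (18),
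$$
\mathrm E[z;\mathcal G]\ge\mathrm E[z^*]-O(A^9)=\frac a\ell\big(\mathrm E[T_2\wedge\sigma]-2\,\mathrm E[T_1]\big)-O(A^9).
$$
Combining this with Eq. (22) proves Eq. (20).

*Step 3.* On $\mathcal G$, consider a time $T_2\le t<T_3\wedge\sigma$. Define
$$
x(s)=\frac{sp_1+(1-s)p_2}{p_0},\qquad \rho=\frac x{\hat x},\qquad \varepsilon_t=\sum_{i=0}^2\left(\frac{S_i}{tp_i}-1\right)^2.
$$
Let $\langle\cdot\rangle$ denote the average under the probability measure proportional to $w^2x^{-2}d\nu$. Then
$$
p_0\tau=\frac1B\int\frac{w^2}{x^2}\,d\nu,\qquad n=p_0\tau\langle\rho^2\rangle. \tag{23}
$$
Since $t$ is regular, $\rho\asymp1$, $(\rho-1)^2=O(\varepsilon_t)$, $1/\hat x=O(\ell)$ and $n\asymp\tau$. The condition for continuing step 3 implies that $\ell/\tau=O(1/m)$.

After the next pair, the new value $\tau'$ satisfies
$$
\frac{\tau'}\tau=\left\langle\Big(1-\frac{X(s)}{n\hat x}\Big)^2\right\rangle\Big(1+\frac{X_0}{n-1}\Big)\le\left\langle\Big(1-\frac{X(s)}{n\hat x}\Big)^2\right\rangle+\frac{X_0}{n-1}.
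$$
Using $\mathrm E[X(s)^2]\le\mathrm E[X(s)]=p_0x(s)$ and Eq. (23),
$$
\mathrm E[\tau'-\tau\mid\mathcal F_t]\le\frac{1-2\langle\rho\rangle}{\langle\rho^2\rangle}+O\Big(\frac\ell\tau\Big)=-1+\frac{\langle(\rho-1)^2\rangle}{\langle\rho^2\rangle}+O\Big(\frac\ell\tau\Big).
$$
For a suitable constant $K_1$, this is at most $-1+K_1\varepsilon_t+\omega$, where $\omega=K_1\ell/(\ell+\tau)$. For small $A$, $\omega\le1/2$.

The function $\Phi(\tau)=\tau+2K_1\ell\log(1+\tau/\ell)$ is non-negative and concave, with derivative $1+2\omega$. Therefore
$$
\mathrm E[\Phi(\tau')-\Phi(\tau)\mid\mathcal F_t]\le(1+2\omega)(-1+K_1\varepsilon_t+\omega)\le-1+2K_1\varepsilon_t. \tag{24}
$$
For each fixed $t$, $\mathrm E[\varepsilon_t]=O(\ell/t)$. Regular times before $\bar T$ lie between constant multiples of $m\ell$ and $\ell A^{-3}$, and the sum of $\mathrm E[\varepsilon_t]$ over that range is $O(\ell m)$. Also, $\Phi(\tau_{T_2})=\tau_{T_2}+O(\ell m)$ on $\mathcal G$. Summing Eq. (24) over $T_2\le t<T_3\wedge\sigma$ and using Eq. (20) gives $\mathrm E[T_3\wedge\sigma]\le\ell/a+O(\ell m)$.

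By Eq. (18) and the Cauchy–Schwarz inequality, $\mathrm E[\bar T;\sigma<\infty]=O(\ell)$. Since $1/a=1/A+O(1)$,
$$
\mathrm E[T_3]\le\ell/A+O(\ell m). \tag{25}
$$

*Step 4.* If $\sigma=\infty$ and $S_*<A^{-3}$ at time $T_3$, step 3 has ended with $n<mS_0/S_*=O(m\ell)$. Eq. (23) then gives $R(\theta)\le\tau/\ell=O(m)$.

By Wald's identity and Eq. (25), the mean of $S_*$ at time $T_3$ is at most $p_*\mathrm E[T_3]=O(1/A)$. The event $S_*\ge A^{-3}$ at that time thus has probability $O(A^2)$. Together with Eq. (18) and $R(\theta)\le A^{-2}$, this shows that $\mathrm E[R(\theta)]=O(m)$. Eqs. (17) and (25) now yield Eq. (6). ∎

### A.5 Proof of Theorem 4

Let $e=(\hat\zeta-\zeta)/\theta^\alpha$, where $\theta$ and $\zeta$ are held at the given values. Constants in this proof depend only on $\theta$, $b_0$ and $b_1$.

*Representation of the error.* Consider the mean of $e$ when the first pairs form a given sequence $\mathbf x$ and the later ones follow a law $P'\in\mathcal M_\theta$. This mean does not depend on $P'$. To see this, take a stationary law in $\mathcal M_\theta$ with four positive cells, and modify it by switching to $P'$ if the data begin with $\mathbf x$. The modified law is in $\mathcal M_\theta$, the sequence $\mathbf x$ has positive probability, and $\mathrm E[e]=0$ under both laws.

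Denote this mean by $v(\mathbf x)$. For every distribution of a pair $X$ with $\mathrm E[Z]=0$, it follows that $\mathrm E[v(\mathbf xX)-v(\mathbf x)]=0$. Such distributions span the space of signed measures under which $Z$ integrates to zero, because one of them has four positive cells. Hence $v(\mathbf xX)-v(\mathbf x)$ is a multiple of $Z$. There are thus functions $h_t$ of the first $t-1$ pairs, *the same for all $b$*, such that
$$
\mathrm E_b[e\mid\mathcal F_j]=\sum_{t\le j}h_tZ_t. \tag{26}
$$
Let $\pi_t=\Pr[U\ge t\mid\mathcal F_{t-1}]$. This is an average over the auxiliary randomness, so it is also a function of the first $t-1$ pairs that does not depend on $b$.

*Cramér–Rao bound with a remainder.* Fix $b$ with $\mathrm E_b[U]<\infty$, and omit the subscript. Let $L=\sum_{t\le U}Z_t$. Then
$$
\mathrm E[L^2]=\theta p_0\,\mathrm E[U],\qquad \mathrm E[L\mid\mathcal F_j]=\sum_{t\le j}\pi_tZ_t. \tag{27}
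$$
For small $u$, multiplying the cell probabilities by $1+uZ$ gives a *tilted* stationary law. By Eq. (2), its RR is $\theta(1+up_0/p_2+O(u^2))$. The likelihood ratio of the observed data is $\Lambda=\prod_{t\le U}(1+uZ_t)$. Robustness under the tilted law implies
$$
\mathrm E[\Lambda]=1,\qquad \mathrm E[e\Lambda]=up_0/p_2+O(u^2),\qquad \mathrm E[e^2\Lambda]=O(1). \tag{28}
$$

As $u\to0$, the non-negative variables $(\Lambda-1-\log\Lambda)/u^2$ converge almost surely to $L^2/2$. By Wald's identity their means converge to $\mathrm E[L^2]/2$, so by Scheffé's lemma they converge in $L^1$. Since $(\sqrt\Lambda-1)^2\le\Lambda-1-\log\Lambda$, it follows that $(\sqrt\Lambda-1)/u\to L/2$ in mean square.

The variables $e(\sqrt\Lambda+1)$ have bounded second moments and converge almost surely to $2e$, so they converge weakly in the same space. The inner product of the two families is $\mathrm E[e(\Lambda-1)]/u$. Passing to the limit and using Eq. (28) gives $\mathrm E[eL]=p_0/p_2$.

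Define
$$
\chi(b)=\frac{p_2}{p_0}=\frac1{1+\theta-2\theta b},
$$
so that $\theta p_0\chi^2=1/\ell$. Using $\mathrm E[e^2]\le A$,
$$
\mathrm E[(e-A\chi L)^2]\le\frac{A^2}\ell\left(\mathrm E[U]-\frac\ell A\right).
$$
By Jensen's inequality and Eqs. (2), (26) and (27), the left-hand side is at least $\theta p_0\sum_t\mathrm E[(h_t-A\chi\pi_t)^2]$. Therefore
$$
\mathrm E_b[U]-\frac{\ell(b)}A\ge\frac1{\chi(b)^2}\sum_{t\ge1}\varphi_t(b),\qquad \varphi_t(b)=\mathrm E_b\left[\big(h_t/A-\chi(b)\pi_t\big)^2\right]. \tag{29}
$$
This holds trivially if $\mathrm E_b[U]=\infty$.

*Early stopping is unlikely.* Take $u=A^{1/3}$. Under the tilted law, $e$ has mean $\Delta\asymp A^{1/3}$ and variance $O(A)$. By Chebyshev's inequality, $e>\Delta/2$ has probability $O(A^{1/3})$ under the original law, and $e\le\Delta/2$ has probability $O(A^{1/3})$ under the tilted law.

The event $\{U\le A^{-1/2},\ e\le\Delta/2\}$ depends only on the auxiliary randomness and the first $\lfloor A^{-1/2}\rfloor$ pairs. By Pinsker's inequality, its probabilities under the two laws differ by $O(uA^{-1/4})=O(A^{1/12})$. Hence, for small $A$,
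$$
\Pr\nolimits_b[U\le A^{-1/2}]\le1/8\qquad\text{for all } b\in[b_0,b_1]. \tag{30}
$$

*Cost of learning the weights.* Let $t\le A^{-1/2}$, $b_0\le b\le(b_0+b_1)/2$ and $b'=b+d/\sqrt t$. By Pinsker's inequality, a constant $0<d\le(b_1-b_0)/2$ can be chosen so that the laws of the first $t-1$ pairs under $b$ and $b'$ have total variation distance at most $1/2$. Since $1-\pi_t^2\le2(1-\pi_t)$, Eq. (30) gives
$$
\sum_{\mathbf x}\min\{\Pr\nolimits_b[\mathbf x],\Pr\nolimits_{b'}[\mathbf x]\}\,\pi_t(\mathbf x)^2\ge\frac12-2\Pr\nolimits_b[U<t]\ge\frac14 .
$$
For every real $h$,
$$
(h-\chi(b)\pi_t)^2+(h-\chi(b')\pi_t)^2\ge(\chi(b)-\chi(b'))^2\pi_t^2/2 .
$$
The derivative of $\chi$ is bounded below by a positive constant on $[b_0,b_1]$. Thus $\varphi_t(b)+\varphi_t(b')\ge K_2/t$ for some $K_2>0$, and integrating over $b$ gives
$$
\int_{b_0}^{b_1}\varphi_t(b)\,db\ge\frac{K_2}{2t}.
$$
Summing over $t\le A^{-1/2}$ and using Eq. (29), in which $\chi$ is bounded, proves Eq. (7). ∎

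### A.6 Proof of Theorem 5

Eq. (8) follows from Eqs. (5) and (10). The bound for Algorithm 3 is a restatement of Eq. (6), and it gives the upper bound on $1-\eta^*(A)$.

For the lower bound, apply Theorem 4 with $\theta=1$, $b_0=\kappa_0/2$ and $b_1=\kappa_0$. In this family $\kappa=b\le\kappa_0$ and $\ell(b)\le4/\kappa_0$. The interval has length less than $1$, so for each robust estimator there is some $b$ in it with $\mathrm E_b[U]\ge\ell(b)/A+K'\log(1/A)$. At that $b$,
$$
\eta_A\le\frac1{1+(K'\kappa_0/4)\,A\log(1/A)},
$$
which completes the proof of Eq. (9). ∎
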